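# A minimization method with short recurrences for large nonsymmetric eigenproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized method that computes an eigenpair of an arbitrary complex matrix $A$ of order $n$, $\|A\|\le1$, with backward error $\varepsilon$, from at most $4n$ products by $A$ and $4n$ products by $A^T$. It stores $O(n)$ numbers, works in floating point arithmetic with $O(\log(n/\varepsilon))$ digits, and succeeds with probability at least $9/10$. Nothing is assumed about gaps or diagonalizability. The method minimizes a residual under one linear constraint over a Krylov space, generated by the Lanczos recurrence for a randomly perturbed complex symmetric form of $A$. We prove that neither look-ahead nor reorthogonalization is needed.

For $\varepsilon\le n^{-5}/100$, every method with the same probability of success needs $n-2$ products. A variant returns a pair whose eigenvalue has real part (or modulus) at least the largest one of $A$ minus $\delta$, with $O(n/\delta)$ products and storage up to logarithmic factors.

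**Keywords:** special eigenvalue problem, nonsymmetric matrix, minimization method, LSE problem, Lanczos breakdown, finite precision.

## 1 Introduction

The eigenproblem
$$Ax=\lambda x \tag{1}$$
often has to be solved for a matrix so large that it cannot be factorized and only a few vectors of length $n$ can be kept. All that is available is a routine that multiplies a vector by $A$, or by $A^T$, to working precision. We scale $A$ so that its Euclidean operator norm is at most one. A pair $(\rho,x)$ with $x\ne0$ is an *$\varepsilon$-eigenpair* if $\|(A-\rho I)x\|\le\varepsilon\|x\|$. Equivalently, it is an exact eigenpair of a matrix within $\varepsilon$ of $A$.

For real symmetric $A$, Galligani, Ruggiero and Zanni ([11]) minimize this residual under one linear constraint. Their outer iteration has order four, and nearly all the work goes into equality-constrained least squares (LSE) problems, solved by short recurrences. They discuss the ill-conditioning of these problems and measure their cost experimentally. This raises the question whether a method of this kind can have a bound on its *total* cost that includes rounding errors and does not involve any condition number.

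For Hermitian matrices, Paige's analysis of the Lanczos recurrence shows that some eigenvalue is found within $n$ steps ([16], see also [7]). For other matrices the recurrence can break down or nearly break down. Exact breakdown is exceptional for random complex starting vectors ([13]), but this gives no bound on the growth of the Lanczos vectors. The error analysis of Bai ([1]) depends on this growth, and look-ahead techniques ([10], [18]) use blocks whose size is not bounded in advance.

Guarantees for all matrices are known for dense methods ([2], [3], [8]), which store $n^2$ numbers. Sparse regularizing perturbations are studied in [20]. Recently Kelner ([14]) has solved sparse linear systems in nearly quadratic bit complexity. For a matrix given by its entries, that solver is a natural choice for the many inner systems of shifted inverse iteration, so we do not claim the quadratic exponent as new. Our concern is a matrix known only through inexact products, and the total number of these products.

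We show that $8n$ inexact products and $O(n)$ stored numbers of logarithmic length give, with probability at least $9/10$, an $\varepsilon$-eigenpair of every matrix. To our knowledge, this is the first finite precision convergence theorem for a Lanczos-type method that holds for all matrices and does not assume the absence of near breakdown. The next section describes the method. Section 3 excludes near breakdown, Section 4 treats rounding errors and Section 5 treats the inner problems. Section 6 directs the method, at additional cost, to a prescribed part of the spectrum. The last section proves that at high accuracy the number of products is optimal up to a constant factor.

## 2 A minimization method with short recurrences

Let $n\ge2$ and $0<\varepsilon\le1/2$. We use the standard model of complex floating point arithmetic with unit roundoff $\mu$, without overflow or underflow. The products $Ax$ and $A^Tx$ are returned with arbitrary errors of norm at most $\mu\|x\|$. Uniform and Gaussian random numbers are available to working precision. The letter $C$ denotes absolute constants, not always the same.

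Put
$$W=\frac1{\sqrt2}\begin{pmatrix}I&\mathrm iI\\ I&-\mathrm iI\end{pmatrix},\qquad S=W^*(A\oplus A^T)W=\frac12\begin{pmatrix}A+A^T&\mathrm i(A-A^T)\\-\mathrm i(A-A^T)&A+A^T\end{pmatrix}.$$
The matrix $W$ is unitary and $S^T=S$. If $\Pi$ is the first block row of $W$, then
$$\Pi S=A\Pi,\qquad S\Pi^*=\Pi^*A,\qquad \Pi\Pi^*=I. \tag{2}$$
Let $D$ be diagonal, with independent entries uniformly distributed in the unit disc. We work with the complex symmetric matrix
$$B=(S+\gamma D)\oplus\operatorname{diag}(Z)$$
of order $N=2n+|Z|$. Here $Z$ is a fixed set of points in $|z|\le4$, with mutual distances at least $\varepsilon/N^3$. It is empty in Theorem 1 and will be used in Section 6. A product by $B$ costs one product by $A$ and one by $A^T$.

Let $d$ be a standard complex Gaussian vector, $v_0=d/\sqrt{d^Td}$ and $\beta_0=0$. The Lanczos recurrence is
$$w=Bv_j-\beta_jv_{j-1},\quad \alpha_j=v_j^Tw,\quad w\leftarrow w-\alpha_jv_j,\quad \beta_{j+1}=\sqrt{w^Tw},\quad v_{j+1}=w/\beta_{j+1}. \tag{3}$$
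In exact arithmetic and without breakdown, $v_j=p_j(B)v_0$ for a polynomial $p_j$ of degree $j$. Let $T$ be the symmetric tridiagonal matrix of order $N$ formed by the $\alpha_j$ and $\beta_j$, with indices starting from zero. We denote by $T_m$ its leading block of order $m$, and by $\underline T_m$, $\underline I$ the first $m$ columns of $T$, $I$.

The recurrence is monitored by the vectors $s_j=p_j'(T)e_0$, which satisfy
$$s_0=0,\qquad \beta_{j+1}s_{j+1}=(T-\alpha_jI)s_j-\beta_js_{j-1}+e_j. \tag{4}$$
Only the first $j$ entries of $s_j$ can be nonzero, so (4) uses only coefficients already computed.

The two inner problems are
$$\phi(\rho)=\min_{y_0=1}\|(\underline T_m-\rho\underline I)y\|,\qquad \psi(\rho)=\min_y\|(\underline T_m-\rho\underline I)y-e_0\|. \tag{5}$$
The first is the LSE problem of [11] in Lanczos coordinates. The second is the quasi-minimal residual problem ([9]) for one step of inverse iteration. Both are banded, and Givens rotations solve them in $O(m)$ operations.

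The scheme is the following.

1. Draw independently $D$, $d$ and a radius $r$ uniform in $[r_0,2r_0]$.
2. Run (3) and (4), keeping the coefficients and the last two vectors of each sequence. Stop at the first $m<N$ with $\|s_m\|\ge K$. If there is none, stop after $\alpha_{N-1}$ and put $m=N$.
3. Compute $O(m)$ trial points from $T_m$, as described after Lemma 6. Let $\theta$ be the one with the smallest $\phi$.
4. Among the points $\theta+re^{2\pi\mathrm il/N}$, $0\le l<N$, let $\rho$ be the one with the smallest $\psi$, and let $y$ be the corresponding minimizer.
5. Regenerate the $v_j$ from the stored coefficients and accumulate $\sum_{j<m}y_jv_j$. Apply $\Pi$ to the first $2n$ entries of this vector to obtain $x$. Return $(\rho,x)$.

The parameters are
$$r_0=\varepsilon N^{-c_1},\qquad \gamma=r_0^2,\qquad M=(N/\gamma)^{c_2},\qquad K=M^{c_3},\qquad \mu\le K^{-c_4}, \tag{6}$$
where $c_1,\dots,c_4$ are sufficiently large absolute constants, chosen in this order. The analysis also allows smaller values of $\gamma$. A run that divides by zero or exceeds the stated cost is abandoned.

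**Theorem 1.** *Let $A\in\mathbb C^{n\times n}$, $\|A\|\le1$, and $L=\log(n/\varepsilon)$. With $Z=\emptyset$ and $O(L)$ digits, the method returns an $\varepsilon$-eigenpair of $A$ with probability at least $9/10$. It uses at most $4n$ products by $A$, at most $4n$ products by $A^T$, $O(n^2L^2)$ further operations and storage for $O(n)$ numbers.*

The proof occupies the next three sections. The probability of failure can be reduced by repetition: one runs the method with $\varepsilon/2$ and checks the residual with one more product.

## 3 Absence of breakdown

For complex symmetric matrices, a diagonal perturbation is enough to regularize the eigenproblem. The use of two diagonal entries at a time goes back to Minami ([15]). The passage from areas to spectral projectors is taken from [4].

**Lemma 1.** *Let $S$ be any complex symmetric matrix of order $\nu$ with $\|S\|\le1$, and let $0<\gamma\le1$. Almost surely $S+\gamma D$ has simple eigenvalues. Let $P_i$ be its spectral projectors and $R(z)=(S+\gamma D-zI)^{-1}$. For $z\in\mathbb C$ and $0<t\le1$,*
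$$\Pr\Big(\|R(z)\|>\frac1t\Big)\le\frac{9\nu^4t^2}{\gamma^2},\qquad \mathbb E\sum_i\|P_i\|^2\le\frac{81\nu^4}{\gamma^2}.$$
*The probability that two eigenvalues are within $t$ of each other is at most $C\nu^7t/\gamma^3$.*

*Proof.* The discriminant is a polynomial in the entries of $D$. It is nonzero when these are large and far apart, so it is nonzero almost surely.

Fix $i\ne j$ and condition on the other entries of $D$. By the Schur complement formula and symmetry, the principal $\{i,j\}$ block of $\gamma R(z)$ is the inverse of
$$\begin{pmatrix}X&c\\c&Y\end{pmatrix},$$
where $c$ is fixed and $X,Y$ are independent and uniform in discs of radius one. If $\gamma|R_{ij}|>1/s$, then $|XY-c^2|<s|c|$. There are three cases:

- $|Y|\ge|c|/2$, and then $|X-c^2/Y|<2s$;
- $|X|\ge|c|/2$, and then $|Y-c^2/X|<2s$;
- $|X|,|Y|<|c|/2$, and then $|c|<4s/3$ and $|X|<s$.

The total probability is at most $9s^2$. For a diagonal entry, the scalar Schur complement gives the bound $s^2$. The first estimate follows by taking $s=\nu t/\gamma$ and summing over the entries.

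The set $\{z:\|R(z)\|>1/t\}$ lies in $|z|\le3$. Its area divided by $\pi t^2$ tends to $\sum\|P_i\|^2$ as $t\to0$. Integration of the first estimate and Fatou's lemma give the second.

For the last assertion, let $\chi$ be the characteristic polynomial. Suppose that the closed disc of radius $t$ about one eigenvalue contains another, and let $\kappa$ be the maximum of $|\chi''|$ on this disc. The remainder formula for interpolation at the two eigenvalues gives $|\chi|\le t^2\kappa$ there. By Bernstein's inequality, $|\chi''|\ge\kappa/2$ on a subdisc of radius $t/(4\nu)$. Hence $|\chi''/\chi|\ge1/(2t^2)$ on a subset of $|z|\le3$ of area at least $\pi t^2/(16\nu^2)$.

On the other hand, $\chi''/\chi$ is twice the sum of the principal minors of order two of $R(z)$. Each minor has the form $\gamma^{-2}/(XY-c^2)$, and
$$\Pr(|XY-c^2|\le s)\le\mathbb E\min(1,s^2/|Y|^2)\le s^{3/2}\,\mathbb E|Y|^{-3/2}\le4s^{3/2}.$$
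Taking $s=2\nu^2t^2/\gamma^2$, the expected area of that subset is at most $C\nu^5t^3/\gamma^3$. Markov's inequality completes the proof. ∎

Thus, with probability at least $0.98$, the projectors of $S+\gamma D$ satisfy
$$\sum_i\|P_i\|\le90N^{5/2}/\gamma \tag{7}$$
and the eigenvalues $\lambda_i$ of $B$ are at least $(\gamma/N)^C$ apart. The distances to $Z$ are covered by the resolvent estimate. On this event we write $B=U\Lambda U^T$ with $U^TU=I$. The projector belonging to the column $u_i$ is $u_iu_i^T$, of norm $\|u_i\|^2$, so $\|U\|\le(N/\gamma)^C$. Put $\omega_i=(u_i^Tv_0)^2$.

**Lemma 2.** *With probability at least $0.97$, (7) holds, the exact recurrence (3) produces $v_0,\dots,v_{N-1}$ without breakdown, and*
$$\|U\|\le M,\qquad |\lambda_i-\lambda_l|\ge M^{-1}\ \ (i\ne l),\qquad M^{-1}\le|\omega_i|\le M,\qquad |p_j(\lambda_i)|\le M \tag{8}$$
*for all $i$ and all $j<N$.*

*Proof.* Fix $B$ as above and put $a=U^Td$, so that $\omega_i=a_i^2/d^Td$. For $1\le j\le N$, the moment matrix of order $j$ is
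$$H_j=\sum_i a_i^2\,t_it_i^T,\qquad t_i=(1,\lambda_i,\dots,\lambda_i^{j-1})^T.$$
By the Cauchy–Binet formula,
$$\det H_j=\sum_{|J|=j}\ \prod_{i\in J}a_i^2\prod_{i<l\in J}(\lambda_i-\lambda_l)^2.$$
These determinants are almost surely nonzero. Hence there is no breakdown, and the $p_j$ are orthonormal for the bilinear form $\sum\omega_if(\lambda_i)g(\lambda_i)$.

The essential fact is that $\det H_j$ is affine in $a_i^2$. Almost surely it is a nonzero multiple of $a_i^2-b_{ij}^2$, where the multiplier and $b_{ij}$ depend only on the other coordinates of $a$. Logarithmic differentiation with respect to $a_i^2$ gives
$$\omega_i\sum_{l<j}p_l(\lambda_i)^2=a_i^2\,t_i^TH_j^{-1}t_i=\frac{a_i^2}{(a_i-b_{ij})(a_i+b_{ij})}. \tag{9}$$
The density of $a$ is proportional to $\exp(-\|Ua\|^2)$. Given the other coordinates, the density of $a_i$ is therefore at most $\|u_i\|^2/\pi$. Consequently, with probability at least $0.99$, all the numbers $|a_i|$ and $|a_i\pm b_{ij}|$ exceed $1/(CN\|U\|)$, and $\|d\|\le C\sqrt N$.

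Since $d^Td=\det H_1=a_i^2-b_{i1}^2$, this bounds $|\omega_i|$ from both sides. Subtracting (9) for consecutive $j$ then bounds $p_j(\lambda_i)$. ∎

From now on we assume (7) and (8). We write $a\lesssim b$ if $a\le M^Cb$, and $a\asymp b$ if also $b\lesssim a$. The symbol $O_M(b)$ denotes a quantity of norm $\lesssim b$. The exponent $C$ never depends on $c_3$ or $c_4$. In particular, a quantity $\lesssim1/K$ is negligible compared with one $\gtrsim1$.

Let $V=(v_0,\dots,v_{N-1})$ and $Q=U^TV$, so that $Q_{ij}=(u_i^Tv_0)p_j(\lambda_i)$. Both matrices are complex orthogonal and of norm $\lesssim1$, and $T=V^TBV$. For every polynomial $f$ it follows that
$$\|f(B)\|\asymp\|f(T)\|\asymp\|f(T)e_0\|\asymp|f|_\Lambda:=\max_i|f(\lambda_i)|. \tag{10}$$
Moreover,
$$|\alpha_j|\lesssim1\quad(0\le j<N),\qquad |\beta_j|\asymp1\quad(1\le j<N). \tag{11}$$
Only the lower bound needs a proof. Let $q_l$ be the columns of $Q$ and $P=\sum_{l<j}q_lq_l^T$. Then
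$$\Lambda P-P\Lambda=\beta_j(q_jq_{j-1}^T-q_{j-1}q_j^T),$$
so the off-diagonal entries of $P$ are $O_M(|\beta_j|)$. From $Pq_0=q_0$ and (8) we obtain $P_{ii}=1+O_M(|\beta_j|)$. Therefore $1\le N-j=\operatorname{tr}(I-P)\lesssim|\beta_j|$.

## 4 The recurrence in finite precision

For $m<N$ put $\Gamma_m=\max(1,\|s_0\|,\dots,\|s_m\|)$. By (4) and (11), $\Gamma_m\lesssim\Gamma_{m-1}$. This number controls the propagation of errors.

**Lemma 3.** *Let $m<N$ and let $X$ be $B$, $T$ or one of the $\lambda_i$. Every solution of*
$$\beta_{j+1}x_{j+1}=(X-\alpha_jI)x_j-\beta_jx_{j-1}+f_j,\qquad 0\le j<m, \tag{12}$$
*satisfies $\max\|x_j\|\lesssim\Gamma_m(\|x_0\|+\max\|f_j\|)$.*

*Suppose that (12) is run with roundoff at most $\eta$, and with $x_0$, $X$, $\alpha_j$, $\beta_j$, $f_j$ altered by at most $\eta$, possibly differently at each step. If $\eta\Gamma_m\le M^{-C}$, the solution changes by $O_M\big(\eta\Gamma_m(1+\max\|x_j\|)\big)$.*

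*Proof.* The polynomials of the second kind,
$$\hat p_j(z)=\sum_l\omega_l\frac{p_j(z)-p_j(\lambda_l)}{z-\lambda_l},$$
satisfy the recurrence of the $p_j$ for $j\ge1$, and $\beta_{j+1}(\hat p_{j+1}p_j-p_{j+1}\hat p_j)=1$. Hence
$$x_j=p_j(X)x_0+\sum_{l<j}(\hat p_jp_l-p_j\hat p_l)(X)f_l.$$
By (8), $\hat p_j(\lambda_i)=\omega_ip_j'(\lambda_i)+O_M(1)$, so $|\hat p_j|_\Lambda\lesssim\Gamma_m$. Now (10) gives the first assertion.

Let $\Delta$ be the largest change in the solution. The difference of the two solutions satisfies (12) with forcing terms $O_M(\eta(1+\max\|x_j\|+\Delta))$. We apply the first assertion and absorb the term containing $\Delta$. ∎

Computed quantities carry a tilde. The signs of the square roots in the exact recurrence are free, and we choose them to match the computed ones. Let $E_m$ be the largest error in $v_0,\dots,v_m$, $\beta_1,\dots,\beta_m$ and $\alpha_0,\dots,\alpha_{m-1}$. The next proof uses the recurrence for the loss of orthogonality of Paige and Simon ([16], [21]).

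**Lemma 4.** *If $m<N$ and $\mu\Gamma_m^2\le M^{-C}$, then $E_m\lesssim\mu\Gamma_m$.*

*Proof.* We have $E_0\lesssim\mu$, since $\|d\|^2/|d^Td|=\|v_0\|^2\lesssim1$. Assume inductively that $E_{m-1}\le2M^{C_0}\mu\Gamma_{m-1}$, with $C_0$ fixed below. By (11), a single step gives the crude bound $E_m\lesssim E_{m-1}+\mu$. Thus the computed quantities are $\lesssim1$ and $|\tilde\beta_j|\gtrsim1$, with exponents independent of $C_0$. The formulas (3) then give, for $j<m$,
$$\tilde\beta_{j+1}\tilde v_{j+1}=(B-\tilde\alpha_jI)\tilde v_j-\tilde\beta_j\tilde v_{j-1}+O_M(\mu). \tag{13}$$
For the Gram matrix $G_{ij}=\tilde v_i^T\tilde v_j$, $0\le i,j\le m$, they give
$$G_{jj}=1+O_M(\mu),\qquad G_{j,j+1}=O_M(\mu). \tag{14}$$

Write $\tilde v_j=V(e_j+x_j)$ and $\xi=\mu+E_m^2$. Subtract the exact recurrence from (13). We find that $x_j$ satisfies (12) with $X=T$ and
$$f_j\in\operatorname{span}(e_{j-1},e_j,e_{j+1})+O_M(\xi).$$
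Since $T$ is tridiagonal, the first part of the forcing affects only the entries of $x_j$ of index at most $j$. Lemma 3 therefore gives
$$(x_j)_i=O_M(\Gamma_m\xi)\qquad(i>j). \tag{15}$$

By (13) and $B^T=B$, for $i<j<m$,
$$\tilde\beta_{j+1}G_{i,j+1}+\tilde\alpha_jG_{ij}+\tilde\beta_jG_{i,j-1}=\tilde\beta_{i+1}G_{i+1,j}+\tilde\alpha_iG_{ij}+\tilde\beta_iG_{i-1,j}+O_M(\mu).$$
Let $g_j$ have entries $G_{ij}$ for $i<j$ and zero elsewhere, so that $\|g_j\|\lesssim E_m$. We claim that $g_j$ satisfies (12) with $X=T$ and $f_j=O_M(\xi)$. In the rows $i\le j-2$ this follows from the last identity. In row $j-1$ it follows in the same way, because the two terms containing diagonal entries of $G$ cancel up to $O_M(\mu)$. In row $j$ it follows from (14), and the remaining rows vanish.

Since $g_0=0$, Lemma 3 gives $G_{ij}=O_M(\Gamma_m\xi)$ for $i<j$. But
$$G_{ij}-\delta_{ij}=(x_j)_i+(x_i)_j+O_M(E_m^2).$$
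Together with (14) and (15), this bounds all entries of the $x_j$ by $O_M(\Gamma_m\xi)$. Multiplying (13) by $\tilde v_j^T$ and by $\tilde v_{j+1}^T$ gives the same bound for the errors in the coefficients. Hence
$$E_m\le M^{C_0}\Gamma_m(\mu+E_m^2)$$
for an absolute $C_0$, which we take large enough to cover $E_0$. The crude bound and the hypothesis give $M^{C_0}\Gamma_mE_m\le1/2$, and this closes the induction. ∎

We apply the two lemmas along step 2. If $\Gamma_{j-1}\le K+1$, then $\Gamma_j\lesssim K$ and $E_j\lesssim K\mu$. The error in the computed $\|s_j\|$ is then $O_M(K^3\mu)$, which is less than one. So either the method stops at $j$, or $\Gamma_j\le K+1$. At termination,
$$\Gamma_{m-1}\le K+1,\qquad\text{and either } m=N \text{ or } \|s_m\|\ge K-1. \tag{16}$$
The computed $\underline T_m$ has error $O_M(K\mu)$. By Lemma 3, the vectors regenerated in step 5 have errors $O_M(K^2\mu)$.

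## 5 Solution of the inner problems

For $y\in\mathbb C^m$ put $f_y=\sum_{j<m}y_jp_j$. By (10) and orthonormality,
$$\|y\|\asymp|f_y|_\Lambda,\qquad \|(\underline T_m-\rho\underline I)y\|\asymp|(z-\rho)f_y|_\Lambda,\qquad y_0=\sum_i\omega_if_y(\lambda_i). \tag{17}$$
At most one eigenvalue is closer than $1/(2M)$ to $\rho$. The residual controls $f_y$ at all the others, and then $y_0$ controls the remaining value. Therefore, for every $\rho$,
$$\|y\|\lesssim|y_0|+\|(\underline T_m-\rho\underline I)y\|. \tag{18}$$
Thus the LSE problem stays well posed as $\rho$ approaches an eigenvalue.

Inequality (18) persists when the matrix is perturbed by $O_M(K\mu)$. For $|\rho|\lesssim1$, both the exact and the perturbed minimizers have norm $\lesssim1$. Since the Givens solution is backward stable ([12]), $\phi(\rho)$ is computed with error $O_M(K\mu)$.

We now show that the stopping rule signals convergence.

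**Lemma 5.** *Under (16) there is an eigenvalue $\lambda_i$ such that $\phi(\rho)\lesssim K^{-1}+|\rho-\lambda_i|$ for all $\rho$. Every symmetric tridiagonal matrix within $K^{-4}$ of $T_m$ has an eigenvalue at distance $O_M(1/K)$ from this $\lambda_i$.*

*Proof.* Let $g=(z-\alpha_{m-1})p_{m-1}-\beta_{m-1}p_{m-2}$, a multiple of the characteristic polynomial of $T_m$. If $m<N$, then $g=\beta_mp_m$. In this case $|g|_\Lambda\lesssim1$, while $|g'|_\Lambda\gtrsim K$ by (16). If $m=N$, then $|g|_\Lambda=0$, and the Christoffel–Darboux formula and $QQ^T=I$ give $g'(\lambda_i)p_{N-1}(\lambda_i)=1/\omega_i$. In both cases there is an $i$ with
$$|g'(\lambda_i)|\gtrsim1,\qquad |g|_\Lambda\lesssim|g'(\lambda_i)|/K.$$
The polynomial
$$f(z)=\frac{g(z)-g(\lambda_i)}{(z-\lambda_i)g'(\lambda_i)}$$
has degree $m-1$. It equals one at $\lambda_i$ and is $O_M(1/K)$ at the other eigenvalues. Its coefficient $y_0$ is $\omega_i+O_M(1/K)$. Dividing by $y_0$ and using (17) proves the first assertion.

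Let $\tilde g$ be formed in the same way from the perturbed matrix. By Lemma 3, the values $p_j(\lambda_i)$, $j<m$, change by $O_M(K^{-3})$. The derivatives $p_j'(\lambda_i)$ are $O_M(K)$ and satisfy (12) with these values as forcing terms. A second application shows that they change by $O_M(K^{-1})$. Hence $|\tilde g(\lambda_i)/\tilde g'(\lambda_i)|\lesssim1/K$. Finally, $\tilde g$ has a zero within $m|\tilde g(\lambda_i)/\tilde g'(\lambda_i)|$ of $\lambda_i$. ∎

The trial points are found by Weyl's subdivision into squares, combined with the estimate of the distance to the spectrum used in [3].

**Lemma 6.** *Let $X$ be complex symmetric and tridiagonal of order $m$, with $\|X\|\le1$. Let $0<\eta\le1/2$ and $\ell=\log(m/\eta)$, and let $D'$ be a new random diagonal matrix as in Section 2. With probability at least $0.99$, one can compute $O(m)$ points of modulus at most $C$ such that every eigenvalue of $X+\eta D'$ is within $\eta$ of a point, and every point is within $4\eta$ of an eigenvalue. This takes $O(m^2\ell^2)$ operations, $O(m)$ storage and $O(\ell)$ digits.*

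*Proof.* Consider the dyadic subdivisions of $[-2,2]^2$, down to the first level with side at most $\eta$. Let $\Delta(z)$ be the distance from $z$ to the spectrum of $X+\eta D'$, and draw a Gaussian vector $b$. By Lemma 1, the following hold with probability at least $0.99$ for some $\kappa=(m/\eta)^C$:

- the eigenvector matrix and its inverse have norm at most $\kappa$;
- the coordinates of $b$ in the eigenvector basis have moduli in $[1/\kappa,\kappa]$;
- $\Delta(z)\ge1/\kappa$ at all the $O(\eta^{-2})$ centres of the squares.

It follows that
$$\kappa^{-C}\le\Delta(z)^j\,\|(X+\eta D'-zI)^{-j}b\|\le\kappa^C.$$
Thus $j=O(\ell)$ tridiagonal solves determine $\Delta(z)$ within a factor two.

This remains true in floating point arithmetic. In the eigenvector basis, a backward stable solve at a centre applies the exact diagonal resolvent plus a matrix of norm at most $\kappa^C\mu/\Delta(z)$. After $j$ solves the error is at most $j\kappa^C\mu\,\Delta(z)^{-j}$, which is negligible.

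At each level, keep a square of side $\sigma$ if the estimate at its centre is at most $2\sigma$, and subdivide only the squares kept. No square containing an eigenvalue is lost. Every square kept has its centre within $4\sigma$ of an eigenvalue, so there are $O(m)$ of them. There are $O(\ell)$ levels, and each test costs $O(m\ell)$ operations. The last centres are the required points. ∎

In step 3 we apply Lemma 6 to $\tilde T_m/K$ with $\eta=K^{-6}$, and multiply the points by $K$. The resulting trial points have modulus $\lesssim1$. By Lemma 5, the selected one satisfies $\phi(\theta)\lesssim1/K$.

Let $f$ be the polynomial of the minimizer for $\phi(\theta)$, and put $F=(z-\theta)f$. By (17) and (18), there is an index $i$ such that
$$|f|_\Lambda\lesssim1,\qquad |F|_\Lambda\lesssim1/K,\qquad |f(\lambda_i)|\gtrsim1,\qquad |\theta-\lambda_i|\lesssim1/K. \tag{19}$$

An eigenvector of $S+\gamma D$ could have a negligible image under $\Pi$. This is why step 4 performs inverse iteration at a distance $r$ from the eigenvalue. In the next lemma $d'$ denotes the first $2n$ entries of $d$, and $R$ is the resolvent of $S+\gamma D$.

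**Lemma 7.** *Outside an event of probability at most $0.03$, all the points $\zeta=\lambda_j+re^{2\pi\mathrm il/N}$ are at distance at least $r_0/(200N^2)$ from the spectrum of $B$. Moreover, whenever $\lambda_j$ is an eigenvalue of $S+\gamma D$, the vector $x_\zeta=\Pi R(\zeta)d'/\sqrt{d^Td}$ has norm $\gtrsim1$, and $(\zeta,x_\zeta)$ is an $\varepsilon/2$-eigenpair of $A$.*

*Proof.* The first assertion can fail only if $r$ is within $r_0/(200N^2)$ of a distance between two eigenvalues. This has probability at most $0.01$. The points $\zeta$ are independent of $d$, and there are at most $N^2$ of them. Hence, except with probability $0.02$,
$$\|d\|\le10\sqrt N,\qquad \|\Pi R(\zeta)d'\|\ge\|\Pi R(\zeta)\|/(10N)\quad\text{for all }\zeta.$$

Let $\sigma$ be the smallest singular value of $A-\zeta I$. It is also that of $S-\zeta I$, so $\sigma\le r+\gamma$. Let $x_0$ be a corresponding unit right singular vector. By (2), the vector $(S+\gamma D-\zeta I)\Pi^*x_0$ has norm at most $\sigma+\gamma$, and $\Pi R(\zeta)$ maps it to $x_0$. Therefore $\|\Pi R(\zeta)\|\ge1/(\sigma+\gamma)$, which gives $\|x_\zeta\|\gtrsim1$.

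Again by (2),
$$(A-\zeta I)\Pi R(\zeta)d'=\Pi\big(I-\gamma DR(\zeta)\big)d'.$$
The relative residual of $(\zeta,x_\zeta)$ is thus at most
$$100N^{3/2}(\sigma+\gamma)\big(1+\gamma\|R(\zeta)\|\big).$$
If $\sigma\ge2\gamma$, then $\gamma\|R(\zeta)\|\le1$ and $\sigma+\gamma\le4r_0$. If $\sigma<2\gamma$, then $\sigma+\gamma\le3r_0^2$, while (7) gives $\gamma\|R(\zeta)\|\le CN^{9/2}/r_0$. In both cases the residual is at most $CN^6r_0\le\varepsilon/2$. ∎

*Proof of Theorem 1.* The conclusions of Lemmas 2, 6 and 7 hold together with probability at least $9/10$. By (19), the points $\rho_l=\theta+re^{2\pi\mathrm il/N}$ are within $O_M(1/K)$ of the points $\zeta$ around $\lambda_i$. Hence $\|(B-\rho_lI)^{-1}\|\lesssim1$, and the matrices $\underline T_m-\rho_l\underline I$ have smallest singular value $\gtrsim1$. The values $\psi(\rho_l)$ and their minimizers are therefore computed with errors $O_M(K\mu)$.

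Since $\deg f<N$, the discrete Fourier transform bounds every coefficient of $f(\theta+rz)$ by $\max_l|f(\rho_l)|$. As $|\lambda_i-\theta|\le r/2$, we obtain $|f(\lambda_i)|\le2\max_l|f(\rho_l)|$. So $|F(\rho_l)|\gtrsim1$ for some $l$. Now
$$\psi(\rho)=\min\{\|g(T)e_0\|:\ \deg g\le m,\ g(\rho)=1\}. \tag{20}$$
The choice $g=F/F(\rho_l)$ shows that $\psi(\rho_l)\lesssim1/K$. The same bound then holds at the selected point $\rho$.

Consequently, the vector accumulated in step 5 equals $(B-\zeta I)^{-1}v_0+O_M(1/K)$, for one of the points $\zeta$ around $\lambda_i$. It follows that
$$\rho=\zeta+O_M(1/K),\qquad x=x_\zeta+O_M(1/K).$$
Since $Z=\emptyset$, $\lambda_i$ is an eigenvalue of $S+\gamma D$; the accuracy proof uses $Z=\emptyset$ only here. By Lemma 7, $(\rho,x)$ is an $\varepsilon$-eigenpair.

The two passes use at most $2m\le4n$ products by $B$. The remaining work is $O(mN+m^2\log^2K)$, the storage is $O(N)$, and $\log K=O(L)$. ∎

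## 6 The special eigenvalue problem

A small residual is of little use if it belongs to an unwanted part of the spectrum ([17]). We exclude an unwanted region $\Omega$ by placing the auxiliary eigenvalues $Z$ on its boundary. A polynomial of moderate degree that is small on $Z$ is small throughout $\Omega$, so the recurrence cannot converge there first.

Let $\Omega\subset\{|z|\le4\}$ be a closed disc, a closed rectangle, or the union of two disjoint closed rectangles. Its radius, its sides and the distance between the two rectangles, as applicable, must be at least $\varepsilon$. Recall that the $\varepsilon$-pseudospectrum of $A$ is the set of $z$ for which the smallest singular value of $A-zI$ is less than $\varepsilon$.

**Theorem 2.** *Let $\|A\|\le1$, and let $\Omega$, $q\ge1$ and $1\le k\le n$ be given. Suppose that there is a polynomial $h$ of degree at most $q$ such that*

1. *$|h|\le1$ on $\Omega$;*
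2. *$|h|\ge4$ at some eigenvalue of $A$;*
3. *at least $n-k$ eigenvalues of $A$, counted with multiplicity, lie in components of the $\varepsilon$-pseudospectrum on which $|h|\le1$.*

*Put $L=\log(nq/\varepsilon)$. For suitable choices of $Z$ and $\gamma$, and with $O(L)$ digits, the method returns an $\varepsilon$-eigenpair with $\rho\notin\Omega$, with probability at least $1/8$. For some $m_0=O(kqL)$, it uses at most $4m_0$ products, $O(nm_0+m_0^2L^2)$ further operations and $O(n+m_0)$ storage.*

The third hypothesis is empty for $k=n$. The method does not need to know $h$.

*Proof.* Let $m_0=\lceil c_0kqL\rceil$, with $c_0$ a large absolute constant. For a disc, let $Z$ consist of $m_0+1$ equally spaced points of its boundary. Otherwise take the $m_0+1$ Chebyshev nodes on each side of each rectangle. These points have the separation required in Section 2. Interpolation, the inequalities of Bernstein and Markov, and the maximum principle give
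$$\max_\Omega\,(|g|+|g'|)\le\frac{Cm_0^3}{\varepsilon}\max_Z|g|\lesssim|g|_\Lambda\qquad(\deg g\le m_0). \tag{21}$$

We choose $\gamma$ at random, so that the wanted eigenvalue is not lost in the perturbation. For fixed $D$, let
$$\omega(t)=\log^+\Big(\tfrac12\operatorname{spr}h(S+tD)\Big),$$
where spr denotes the spectral radius. This function is subharmonic by Vesentini's theorem ([19]), and $\omega(0)\ge\log2$. Since $\Omega$ contains a disc of radius $\varepsilon/2$, we also have $\omega\le q\log(12/\varepsilon)$ for $|t|\le1$.

Call a radius $\gamma\le1$ bad if $\omega$ vanishes on at least half of the circle $|t|=\gamma$. The Poisson kernel is at least $1/3$ on the disc of half the radius. For a bad radius, therefore,
$$\max_{|t|\le\gamma/2}\omega\le\tfrac56\max_{|t|\le\gamma}\omega.$$
Thus at most $J=\lceil\log_{6/5}(q\log_2(12/\varepsilon))\rceil$ of the radii $r_0^22^{-j}$ are bad. Take $\gamma=r_0^22^{-j}$, with $j$ uniform in $\{1,\dots,2J\}$. The law of $D$ is invariant under multiplication by a phase. Hence, with probability at least $1/4$, $S+\gamma D$ has an eigenvalue $\lambda_*$ with $|h(\lambda_*)|>2$.

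With probability at least $1/4-1/10>1/8$, the conclusions of Lemmas 2, 6 and 7 hold as well. For every choice of $\gamma$, $\log M\le C(L+\log c_0)$.

We next show that step 2 stops with $m\le m_0$. Otherwise $\Gamma_{m_0}\le K+1$. Expansion in the $p_j$ and (10) then give
$$|g'|_\Lambda\lesssim K|g|_\Lambda\qquad(\deg g\le m_0). \tag{22}$$
The matrices $S$ and $A$ have the same pseudospectra, and $\gamma<\varepsilon$. By continuity of the eigenvalues, each component contains twice as many eigenvalues of $S+\gamma D$ as of $A$. So at most $2k$ eigenvalues of $B$ satisfy $|h|>1$. Consider
$$g(z)=h(z)^b\prod_{|h(\lambda_l)|>1}(z-\lambda_l).$$
Then $|g|_\Lambda\le8^{2k}$ and $|g'(\lambda_*)|\ge2^bM^{-2k}$. For a suitable $b=O(k\log M)$ this contradicts (22), because $\deg g\le qb+2k\le m_0$ when $c_0$ is large.

We may now apply (21) to the polynomials in (19). If $\lambda_i$ belonged to $Z$, then
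$$f(\lambda_i)=F'(\lambda_i)-(\lambda_i-\theta)f'(\lambda_i)=O_M(1/K),$$
contrary to (19). Hence $\lambda_i$ is an eigenvalue of $S+\gamma D$, and the proof of Theorem 1 gives the accuracy and the cost. Finally, (20) provides a polynomial of degree at most $m$ with $g(\rho)=1$ and $|g|_\Lambda\lesssim1/K$. By (21), $\rho\notin\Omega$. ∎

**Corollary.** *Let $\|A\|\le1$, $0<\delta\le1/4$ and $L=\log(n/(\varepsilon\delta))$. Each of the following can be computed with $O(L)$ digits and probability at least $9/10$.*

*(a) For arbitrary $A$, an $\varepsilon$-eigenpair with $\operatorname{Re}\rho\ge\max\operatorname{Re}\lambda-\delta$, or one with $|\rho|\ge\max|\lambda|-\delta$, where $\lambda$ runs over the eigenvalues of $A$. This takes $O(nL^3/\delta)$ products and $O(nL/\delta)$ storage.*

*(b) For Hermitian $A$, given $\tau\in[-1,1]$ and $k$ such that $A$ has an eigenvalue within $\delta$ of $\tau$ and at most $k$ eigenvalues within $3\delta$, an $\varepsilon$-eigenpair with $\rho$ real and $|\rho-\tau|<2\delta$. This takes $O(kL/\delta)$ products and $O(n+kL/\delta)$ storage.*

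*Proof.* We may decrease $\varepsilon$ below a small constant times $\delta^2/n$.

(a) Take $k=n$. For $-2\le a\le1$, use $\Omega=[-3,a]\times[-2,2]$. Let $2h$ be a Taylor polynomial of $e^{3(z-a)/\delta}$, of degree $O(1/\delta)$, with error at most one on $|z-a|\le6$. If some eigenvalue has real part at least $a+\delta$, Theorem 2 gives a pair with $\operatorname{Re}\rho>a$.

Start from a pair given by Theorem 1 and bisect in $a$. Repeat each run $O(L)$ times, and accept only pairs whose residual and position have been checked. After $O(L)$ bisections we have the assertion with $2\delta$, and we rescale $\delta$. For the modulus use $\Omega=\{|z|\le a\}$, $\delta/2\le a\le1$, and $h=(z/a)^{\lceil2/\delta\rceil}$.

(b) Take $\Omega=([-2,\tau-2\delta]\cup[\tau+2\delta,2])\times[-\varepsilon,\varepsilon]$. Let $2h$ be the Chebyshev polynomial of degree $\lceil4/\delta\rceil$, evaluated at
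$$1+\frac{4\delta^2-(z-\tau)^2}{5}.$$
On $\Omega$ this argument is within $C\varepsilon$ of $[-1,1]$, so $|h|\le1$. At the eigenvalue near $\tau$ it is at least $1+3\delta^2/5$, so $h\ge4$. The components of the pseudospectrum have diameter at most $2n\varepsilon\le\delta$, which gives the third hypothesis. Apply Theorem 2 a bounded number of times. Replacing $\rho$ by its real part does not increase the residual. ∎

## 7 A lower bound for the number of products

For the extreme eigenvalue of a symmetric matrix, a lower bound of order $n$ at high accuracy is proved in [6]. We show that for general matrices the freedom to return any eigenpair does not help, even with exact products and unlimited storage. The proof adapts the factorization of a random characteristic polynomial in [5].

**Theorem 3.** *Let $n\ge3$. For every randomized method that uses at most $n-3$ products by $A$ or $A^T$, there is a unitary matrix $A$ for which it returns an $\varepsilon$-eigenpair with probability at most $6\sqrt{n^5\varepsilon}$.*

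*Proof.* Let $A$ be Haar distributed, and fix the random choices of the method. A product by $A^T$ is equivalent to one by $A^{-1}$. We add the product of $A$ with the returned vector, and further products if necessary, so that $A$ becomes known on a subspace of dimension $n-2$. Let $\mathcal F$ denote this information. At each stage the unknown part of $A$ is a Haar distributed isometry $H$ between two known spaces of some dimension $\nu$.

Fix $|z|=1$. We claim that at each stage $|\det(A-zI)|$ is a known factor times $|\det(H-\Theta)|$, with $\Theta$ a known isometry. Initially $H=A$ and $\Theta=zI$. A new product reveals unit vectors $x,y$ with $Hx=y$, one of which is uniformly distributed. In bases starting with $x$ and $y$ we have $H=1\oplus H'$, and
$$\det(H-\Theta)=(1-\xi)\det(H'-\Theta'),\qquad \xi=y^*\Theta x,\qquad \Theta'=\Theta_{22}+\frac{\Theta_{21}\Theta_{12}}{1-\xi}.$$
For $a=\Theta_{12}b/(1-\xi)$, the matrix $\Theta$ maps $(a,b)$ to $(a,\Theta'b)$. Hence $\Theta'$ is an isometry, and the claim follows.

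Given the past, $\xi$ is distributed as a coordinate of a uniform unit vector of $\mathbb C^\nu$. Therefore
$$\mathbb E|1-\xi|^{-2}=\mathbb E(1-|\xi|^2)^{-1}=\frac{\nu-1}{\nu-2}.$$
Moreover $\mathbb E|\det(H-\Theta)|^2\ge|\det\Theta|^2=1$, by averaging over the phase of $H$. Put $\chi(z)=\det(A-zI)$ and $\Phi(z)=\mathbb E(|\chi(z)|^2\mid\mathcal F)$. Multiplying over $\nu=n,\dots,3$ gives $\mathbb E\,\Phi(z)^{-1}\le n-1$. Thus the mean $X$ of $1/\Phi$ over the unit circle satisfies $\mathbb EX\le n$.

Up to sign, the coefficients of $\chi$ are irreducible characters of the unitary group, so they have mean square one. Hence $Y=\mathbb E(\max_{|z|\le1}|\chi'|^2\mid\mathcal F)$ satisfies $\mathbb EY\le n^4$.

If the method succeeds, every unitary matrix consistent with $\mathcal F$ has an eigenvalue within $\varepsilon$ of $\rho$. Then $\Phi\le9\varepsilon^2Y$ on an arc of length $2\varepsilon$, and so $XY\ge1/(9\pi\varepsilon)$. The probability of this event is at most
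$$\sqrt{9\pi\varepsilon}\;\mathbb E\sqrt{XY}\le\sqrt{9\pi\varepsilon n^5}\le6\sqrt{n^5\varepsilon}.\qquad∎$$

For $\varepsilon\le n^{-5}/100$, a probability of success of $9/10$ therefore requires at least $n-2$ products, against the $8n$ of Theorem 1.

We have made no computational experiments, and the constants in (6) are far too large for the theorems to apply to ordinary double precision. The guarantees concern the backward error, and the cost of prescribing the position of the eigenvalue grows like $1/\delta$. Within these limits, neither ill-conditioning nor breakdown prevents a three-term recurrence from finding an eigenpair of any matrix, with linear storage and, at high accuracy, the optimal order of products.
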